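# Return Augmentation for Decision Transformers with Context: Action Leakage and the Price of Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

We study return augmentation for offline off-dynamics reinforcement learning (RL), where source returns are relabeled so that a Decision Transformer (DT) acts as if it had been trained in the target domain. The existing guarantee concerns a policy that reads one return token, whereas a DT reads a window of them. We ask what the earlier tokens do. Under direct distribution matching they can reveal the action to be predicted. For an arbitrarily small dynamics shift, a DT with two tokens may learn to repeat its previous action under every prompt, although training without augmentation is near optimal. We give a backward augmentation that reproduces the target policy at every context length. Among all augmentations that match the target return distributions, it violates the relation $g_t=r_t+g_{t+1}$ least often. In finite aperiodic environments with horizon $H$, the minimal number of violations grows like $\sqrt H$, grows like $\log H$, or stays bounded, and we find the leading constants. The same augmentation asymptotically maximizes the probability that a window has no violation. When the average rewards of the two domains differ, this probability falls from one to zero at context lengths of order $\sqrt H$.

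## 1 Introduction

In off-dynamics RL, an agent must act in a target environment while most of its data come from a source environment with different transitions (Eysenbach et al., 2021; Liu et al., 2022). A convenient remedy is to edit the data and leave the learner unchanged. For return-conditioned supervised learning (RCSL), and for DT in particular (Chen et al., 2021), Wang et al. (2026a) proposed such a remedy, called REAG. At every step it replaces the source return-to-go by a label that has the target return distribution given the current state and action. By Bayes' rule, the action then has the target law given the state and the label.

This argument covers one label at a time. A DT also reads the preceding labels. True returns-to-go satisfy the consistency relation $g_t=r_t+g_{t+1}$, so the preceding ones add nothing to the history and the current one. Augmented labels violate this relation, while the tokens supplied at deployment always obey it. Wang et al. (2026a) note the violation, and their ablation finds that forcing consistency usually lowers performance. This leaves a basic question: *can relabeling teach the target policy to a DT that reads a window of return tokens, and how much consistency must be given up?*

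In this work we answer both parts. Our contributions are as follows.

- We identify the policy that a DT learns from stepwise matching with two or more tokens (Proposition 4.2). We give an instance where it loses almost all of the optimal return, and where a fixed amount of target data cannot offset a growing source dataset (Theorem 4.3).
- We construct an augmentation that is exact for all context lengths at once and has the fewest violations among distribution-matching augmentations (Theorem 4.4).
- We determine this minimal number for long horizons (Theorem 5.2) and the optimal probability that a window is free of violations (Theorem 5.3). In the worst case, order $\sqrt H$ violations are needed even without distribution matching (Proposition 5.5).

## 2 Related Work

The closest work is Wang et al. (2026a), whose analysis builds on Brandfonbrener et al. (2022). These papers, and the later theory of Liu et al. (2025), treat policies with a single return input. Our negative result does not contradict them. Wang et al. (2026b) observe that earlier *true* returns-to-go are redundant and remove them from the architecture, which also avoids the leak described here. We study what can be achieved through the data alone. The instability of return tokens under dynamics shift also motivates the method of arXiv:2511.09173.

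Backward relabeling appears in QDT (Yamagata et al., 2023), which propagates learned values along a trajectory to obtain stitching. QDT then rebuilds each training window from its last label to restore consistency. It does not match return distributions or quantify the necessary inconsistency. Copying the previous action is a known failure of imitation from histories (de Haan et al., 2019; Wen et al., 2020), where it stems from correlated expert actions. In our example the logged actions are independent, and the labels create the correlation.

Our algorithm uses the classical maximal coupling, represented by a uniform point under the graph of a density (compare Wilson, 2000). The idea of keeping and rescaling one uniform variable across accept/reject decisions is taken from Neal (2020). Bou-Rabee (2026) uses it to control long runs of acceptances in sampling. Our asymptotics use the spectral method of Nagaev (1957).

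## 3 Preliminary

**Sequential Decision-Making.** Observations lie in a countable set, actions lie in a finite set, and an episode has $H$ steps. As in Wang et al. (2026a), the state $s_t=(o_1,a_1,r_1,\dots,o_t)$ is the history. The reward is $r_t=r(o_t,a_t,o_{t+1})$ and the return-to-go is $g_t=\sum_{j=t}^H r_j$.

**Offline Off-Dynamics RL.** The source and target have kernels $P^S$ and $P^T$. They share the initial law, the reward function and a behavior policy $\beta>0$. Their state laws at each step are $d^S_\beta$ and $d^T_\beta$, and $J$ denotes expected return in the target.

Let $Z(\cdot|s,a)$ and $Z(\cdot|s)$ be the mass functions of the target return-to-go under $\beta$, with $Z(\cdot|s_{H+1})$ the point mass at $0$. The target RCSL policy is
$$\pi^T(a|s,y)=\frac{\beta(a|s)Z(y|s,a)}{Z(y|s)}\qquad\text{when } Z(y|s)>0 .$$
The policy $\pi^S$ is defined in the same way from unaugmented source returns. With $r$ the last reward recorded in $s'$, we have
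$$Z(y|s,a)=\sum_{s'}P^T(s'|s,a)Z(y-r|s'),\qquad \tilde Z(y|s,a):=\sum_{s'}P^S(s'|s,a)Z(y-r|s'). \tag{1}$$
Thus $\tilde Z$ is one distributional Bellman backup (Bellemare et al., 2017) of the target law through the source dynamics.

**Decision Transformer.** Given labels $Y_1,\dots,Y_H$, a DT of context length $K$ predicts $a_t$ from
$$c_t=(s_t,Y_{t-K+1},\dots,Y_t),$$
where indices below $1$ are dropped. A *population DT* is any minimizer of the expected log-loss, summed over $t$. Equivalently, it equals $\mathbb P(a_t=\cdot\,|c_t)$ on all contexts of positive probability. At deployment it receives a prompt $f(s_1)$ and the tokens $f(s_t)=f(s_1)-\sum_{j<t}r_j$. The resulting policy is written $\pi_f$. *Pooled data* is the mixture, with weights $N^S:N^T$, of augmented source data and target data with true returns.

## 4 Return Augmentation with Context

### 4.1 Augmentation Framework

**Definition 4.1.** An *augmentation* is a possibly randomized rule that assigns discrete labels $Y_1,\dots,Y_H$ to a source trajectory. We set $Y_{H+1}=0$.

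1. It is *calibrated* if $Y_t$ has law $Z(\cdot|s_t,a_t)$ given $(s_t,a_t)$, for all $t$.
2. It is *$K$-exact* if almost surely $Z(Y_t|s_t)>0$ and $\mathbb P(a_t=\cdot\,|c_t)=\pi^T(\cdot|s_t,Y_t)$, for all $t$.
3. It has a *break* at step $t$ if $Y_t\ne r_t+Y_{t+1}$.

Calibration is the requirement from which REAG is derived. It implies $1$-exactness and preserves the target's return coverage. If the environment and $\beta$ are Markov in the observations, then by the tower property $K$-exactness also covers a DT that truncates the observation history.

### 4.2 Direct Matching Leaks the Action

REAG sets $Y_t=\psi(g_t;s_t,a_t)$. Here $\psi$ is either the quantile map from the source return law to the target return law, or the affine map that matches their means and variances.

**Proposition 4.2.** *Let $Y_t=\psi(g_t;s_t,a_t)$ with each $\psi(\cdot\,;s,a)$ injective, and let $K\ge2$. For $t\ge2$ the context $c_t$ determines $g_t$, and*
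$$\mathbb P(a_t=a\,|\,c_t)\ \propto\ \pi^S(a|s_t,g_t)\,\mathbf 1\{\psi(g_t;s_t,a)=Y_t\}. \tag{2}$$
*Suppose also that the augmentation is calibrated and that $\pi^T$ is positive wherever it is defined. Then it is $K$-exact if and only if, almost surely for all $t\ge2$, $\psi(g_t;s_t,a)$ does not depend on $a$.*

Under these conditions, direct matching is exact only when it merely renames the returns of the source policy. If $\psi$ separates the actions, the training loss after the first step is zero, however random $\beta$ is. The next result shows what this can do at deployment.

**Theorem 4.3.** *Let $\kappa>0$ and let $M,H,K\ge2$ be integers. There are source and target environments with two actions, uniform $\beta$, optimal target return $J^\star=MH$, and $e^{-2\kappa}\le P^S/P^T\le e^{2\kappa}$, for which the quantile and mean–variance maps coincide and are calibrated, and the following hold.*

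1. *As the integer prompt tends to infinity, $J(\pi^T_f)$ and $J(\pi^S_f)$ both have limits of at least $\tanh(\kappa(M-1))\,J^\star$.*
2. *For every integer prompt, every population DT for the augmented source data plays $a_t=a_1$ at all steps. Its return is at most $(1/H+1/M)J^\star$.*
3. *For every integer prompt, every population DT for the pooled data has return at most*
$$(1/H+1/M)J^\star+2(M+1)H^2e^{2\kappa(H+M+1)}N^T/N^S .$$

Take $\kappa$ small and then $M$ and $H$ large. The shift is then arbitrarily small and the unaugmented source DT is nearly optimal, yet augmentation removes nearly all of the return. No extrapolation is involved, since every context visited in part 2 has positive training probability.

### 4.3 Backward Matching of Return Distributions

Drawing each label independently from $Z(\cdot|s_t,a_t)$ would stop the leak. However, few training windows would then look like the consistent windows seen at deployment. We instead work backward and keep the consistent label whenever calibration allows. Below, "uniform" refers to counting measure in $y$ times Lebesgue measure in $v$.

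> **Algorithm 1 (backward augmentation).** Set $Y_{H+1}=0$ and draw $U_{H+1}$ uniformly from $(0,1]$. For $t=H,\dots,1$, write $z_t=Z(\cdot|s_t,a_t)$ and $\tilde z_t=\tilde Z(\cdot|s_t,a_t)$, and do the following.
>
> 1. Put $X_t=r_t+Y_{t+1}$ and $V_t=U_{t+1}\tilde z_t(X_t)$.
> 2. If $V_t\le z_t(X_t)$, put $(Y_t,V_t')=(X_t,V_t)$. Otherwise use fresh randomness to draw $(Y_t,V'_t)$ uniformly from $\{(y,v):\tilde z_t(y)<v\le z_t(y)\}$.
> 3. Put $U_t=V_t'/z_t(Y_t)$.

Like the oracle version of REAG, the algorithm uses two one-dimensional laws per state–action pair. Without a dynamics shift it returns the true returns.

**Theorem 4.4.** *Algorithm 1 has the following properties.*

1. *It is calibrated and $K$-exact for every $K$.*
2. *Given $(s_t,a_t)$, it breaks at step $t$ with probability $\mathrm{TV}(\tilde z_t,z_t)$. No calibrated augmentation has a smaller probability. Hence the least expected number of breaks of a calibrated augmentation is*
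$$B_H=\sum_{t=1}^H\mathbb E^S_\beta\,\mathrm{TV}(\tilde z_t,z_t). \tag{3}$$
3. *Given $s_{t'}$ and $Y_{t'}=y_{t'}$, put $y_j=r_j+y_{j+1}$ for $j<t'$. The conditional probability of no break at steps $t,\dots,t'-1$ is*
$$q=\min_{t\le i\le t'}\ \prod_{j=i}^{t'-1}\frac{z_j(y_j)}{\tilde z_j(y_j)}, \tag{4}$$
*read as $0$ if some $z_j(y_j)=0$.*
4. *If $P^T(\cdot|s,a)\ll P^S(\cdot|s,a)$ for all $(s,a)$, then every context of positive probability in the target data has positive probability in the augmented source data.*

By parts 1 and 4, a population DT trained on these labels agrees with a target-trained DT wherever the latter is determined.

### 4.4 Suboptimality at Any Context Length

We now extend the reduction from suboptimality to supervised loss in Wang et al. (2026a) to any $K$, under their coverage conditions.

**Assumption 4.5.** Rewards lie in $[0,1]$. At every state $s_t$, $t\le H$, reached by $\pi_f^T$ in the target, $d^T_{\pi^T_f}\le C_fd^T_\beta$, $\ Z(f(s_t)|s_t)\ge\alpha_f>0$, and $d_\beta^T\le\gamma_fd_\beta^S$.

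Let $q_f$ be the infimum of (4) over the windows of at most $K$ tokens visited by $\pi^T_f$. If $P^S\le\lambda P^T$, then $\tilde Z\le\lambda Z$ by (1), and so $q_f\ge\lambda^{1-K}$.

**Corollary 4.6.** *Suppose Assumption 4.5 holds and the source is labeled by Algorithm 1. If a DT $\hat\pi$ has excess population log-loss $L$ on the pooled data, then*
$$J(\pi^T_f)-J(\hat\pi_f)\le H\sqrt{\frac{C_f}{2\alpha_f}\cdot\frac{N^S+N^T}{q_fN^S/\gamma_f+N^T}\cdot L}.$$

Breaks enter this bound by reducing the effective source size from $N^S$ to $q_fN^S$. We next ask how rare they can be.

## 5 The Price of Consistency

**Assumption 5.1.** The observation set is finite and rewards are integers. The kernels and $\beta$ are time-homogeneous and Markov in the observations. Under $\beta$, both observation chains are irreducible and aperiodic. The target reward sum has asymptotic variance $\sigma^2>0$ per step, and the matrix
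$$\mathsf P_\theta(o,o')=\sum_a\beta(a|o)P^T(o'|o,a)e^{\mathrm i\theta r(o,a,o')}$$
has spectral radius below $1$ for $0<|\theta|\le\pi$.

The last condition is the usual aperiodicity hypothesis of the local limit theorem. We fix the environments and let $H$ grow. Write $\rho^S$ and $\rho^T$ for the long-run average rewards under $\beta$, and $\varphi$ and $\Phi$ for the standard normal density and distribution function.

### 5.1 The Number of Breaks

As the remaining horizon grows, the mean of $\tilde Z(\cdot|o,a)$ minus the mean of $Z(\cdot|o,a)$ converges to a limit $\delta_1(o,a)$. The difference of their variances converges to a limit $\delta_2(o,a)$. Let $\langle\cdot\rangle$ denote the average over the stationary source law of $(o,a)$.

**Theorem 5.2.** *Under Assumption 5.1, as $H\to\infty$,*
$$B_H=\begin{cases}(1+o(1))\,\dfrac{\langle|\delta_1|\rangle}{\sigma}\sqrt{\dfrac{2H}{\pi}}&\text{if }\delta_1\not\equiv0,\\[3mm](1+o(1))\,\dfrac{\langle|\delta_2|\rangle}{\sigma^2\sqrt{2\pi e}}\,\log H&\text{if }\delta_1\equiv0,\ \delta_2\not\equiv0,\\[3mm]O(1)&\text{if }\delta_1\equiv\delta_2\equiv0.\end{cases}$$
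*Moreover $\langle\delta_1\rangle=\rho^S-\rho^T$, so the first case holds whenever the average rewards differ.*

Thus a shift that affects every transition can be corrected exactly by editing a vanishing fraction of the increments $Y_t-Y_{t+1}$.

### 5.2 The Critical Context Length

Consider a window $Y_t,\dots,Y_{t+m}$ of $K=m+1$ tokens. Let $n=H-t-m+1$ be the number of steps remaining at its last token, and let $E$ be the event of no break at steps $t,\dots,t+m-1$.

**Theorem 5.3.** *Under Assumption 5.1, let $t$ and $m$ vary with $H$ so that*
$$n\to\infty,\qquad m=o(n),\qquad \frac{m(\rho^S-\rho^T)}{\sigma\sqrt n}\to\nu\in[-\infty,\infty].$$
*Every sequence of calibrated augmentations satisfies $\limsup\mathbb P(E)\le2\Phi(-|\nu|/2)$. Algorithm 1 satisfies $\mathbb P(E)\to2\Phi(-|\nu|/2)$.*

**Remark 5.4.** The critical context length is $\sigma\sqrt n/|\rho^S-\rho^T|$, and Algorithm 1 attains the optimal limit without knowing $K$. If $\rho^S=\rho^T$, any given window of length $o(n)$ is consistent with probability tending to one, even when $B_H$ is of order $\sqrt H$. The breaks then cluster, which is the purpose of carrying $U_t$ between steps. The upper bound uses only the laws of the first and last label, so it also applies when each window is relabeled separately.

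### 5.3 Dropping Calibration

Labels with other distributions might also teach $\pi^T$. In the worst case, this freedom does not improve the order.

**Proposition 5.5.** *There is a pair of environments satisfying Assumption 5.1 in which every $1$-exact augmentation, calibrated or not, has $\mathbb P(E)\le144H/m^2$ for every window and makes $\Omega(\sqrt H)$ breaks in expectation.*

## 6 Conclusion and Future Work

Matching return distributions one step at a time can fail once a DT reads two return tokens. Matching them backward is exact at every context length, and its cost in consistency is the total variation Bellman residual (3). Our results assume known return laws and a common behavior policy, as does the main analysis of REAG. The negative results concern population minimizers, and we report no experiments. It remains to measure the leak in trained networks and to analyze Algorithm 1 with estimated laws.

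## A Proofs of Proposition 4.2 and Theorem 4.3

**Proof of Proposition 4.2.** The context gives
$$g_t=\psi^{-1}(Y_{t-1};s_{t-1},a_{t-1})-r_{t-1}.$$
Conversely, $(s_t,g_t)$ determines $g_j$, and hence $Y_j$, for all $j<t$. Conditioning on $c_t$ is therefore the same as conditioning on $(s_t,g_t,Y_t)$. Given $(s_t,g_t)$, the action has law $\pi^S$ and $Y_t$ is a function of the action. This proves (2).

If the augmentation is $K$-exact, the left side of (2) is positive for all $a$, so $\psi(g_t;s_t,a)=Y_t$ for all $a$. Conversely, if this identity holds, then $(s_t,Y_t)$ already determines $g_t$ and hence $c_t$. So $1$-exactness implies $K$-exactness. ∎

**Proof of Theorem 4.3.** Actions are $\pm1$. Let $x_t$ be independent uniform signs, and let $\xi_t$ be independent integers with mass function $p(k)\propto e^{-\kappa|k|}$. The observation is $o_t=(x_t,w_{t-1})$, with $w_0=0$, and
$$r_t=Mx_ta_t+w_t,\qquad w_t=\begin{cases}\xi_t+a_t&\text{in the target},\\ \xi_t-a_t&\text{in the source}.\end{cases}$$
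The kernel ratio is $p(w+a)/p(w-a)\in[e^{-2\kappa},e^{2\kappa}]$. Any policy has target return $\sum_t\mathbb E[(Mx_t+1)a_t]$, so $J^\star=MH$.

Under $\beta$, the variables $x_ja_j$ and $a_j$ are independent uniform signs. Hence $W_t=\xi_t+\sum_{j>t}r_j$ is independent of $(s_t,a_t)$ and has the same mass function $Q_t$ in both domains, with $Q_t>0$ on $\mathbb Z$. We have $g_t=(Mx_t\pm1)a_t+W_t$, with $+$ in the target and $-$ in the source. The conditional return laws are thus translates of each other. Both maps equal $\psi(g;s,a)=g+2a$, which is calibrated.

*Part 1.* The law $Q_t$ is a convolution of copies of $p$ with a finitely supported law. Its generating function is rational, and its only finite pole of modulus at least $1$ is $e^\kappa$. By partial fractions, $Q_t(k)$ equals a nonzero polynomial in $k$ times $e^{-\kappa k}$ for all large $k$. Hence $Q_t(k-u)/Q_t(k)\to e^{\kappa u}$ for each integer $u$.

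It follows that the mean action under $\pi^T$ or $\pi^S$ tends to $\tanh(\kappa(Mx_t\pm1))$ as the token tends to infinity. All deployed tokens are at least $f(s_1)-(M+1)H-\sum_j|\xi_j|$. By dominated convergence the return tends to
$$H\,\mathbb E\big[(Mx_1+1)\tanh(\kappa(Mx_1\pm1))\big]\ge MH\tanh(\kappa(M-1)).$$

*Part 2.* The augmented data satisfy
$$Y_{t-1}-r_{t-1}-Y_t=2(a_{t-1}-a_t).$$
Suppose that at deployment $a_1=\dots=a_{t-1}=a$ and that the current token is $y$, where $t\ge2$. The deployed context $c_t$ has no break. In the augmented source data, the pair $(c_t,a_t=-a)$ therefore has probability zero, and $(c_t,a_t=a)$ has probability $\frac12d^S_\beta(s_t)Z(y|s_t,a)>0$. So the DT plays $a$, and by induction $a_t=a_1$ throughout. Since $x_t$ is independent of $a_1$ for $t\ge2$,
$$\sum_t\mathbb E[(Mx_t+1)a_1]\le M+H=(1/H+1/M)J^\star .$$

*Part 3.* In the same situation, the pooled DT plays $-a$ with probability at most
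$$\frac{N^Td^T_\beta(s_t)Z(y|s_t,-a)}{N^Sd^S_\beta(s_t)Z(y|s_t,a)}\le\frac{N^T}{N^S}\,e^{2\kappa H}e^{2\kappa(M+1)},$$
because $Q_t(k\pm1)\le e^\kappa Q_t(k)$. The probability of ever switching is at most $H$ times this bound. On that event, $\sum_t(Mx_t+1)(a_t-a_1)\le2(M+1)H$. Adding this contribution to the bound in part 2 finishes the proof. ∎

## B Proofs of Theorem 4.4 and Corollary 4.6

**Proof of Theorem 4.4.** *Part 1.* We show by backward induction that
$$(Y_t,U_t)\mid(s_t,a_t)\ \sim\ z_t\otimes\mathrm{Unif}(0,1]. \tag{5}$$
Given $s_{t+1}$, the pair $(Y_{t+1},U_{t+1})$ has law $Z(\cdot|s_{t+1})\otimes\mathrm{Unif}(0,1]$. For $t=H$ this is the initialization. For $t<H$ it follows by averaging (5) at step $t+1$ over $a_{t+1}$.

The state $s_{t+1}$ contains $(s_t,a_t)$. By (1), $(X_t,U_{t+1})$ therefore has law $\tilde z_t\otimes\mathrm{Unif}(0,1]$ given $(s_t,a_t)$. Equivalently, $(X_t,V_t)$ is uniform under the graph of $\tilde z_t$. Step 2 fixes the part lying under both graphs. It spreads the remaining mass, $\mathrm{TV}(\tilde z_t,z_t)$, uniformly over the part lying only under $z_t$, which has the same measure. So $(Y_t,V'_t)$ is uniform under the graph of $z_t$. This is (5), and it gives calibration.

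By (5) and Bayes' rule, $a_t$ has law $\pi^T(\cdot|s_t,Y_t)$ given $(s_t,Y_t,U_t)$. The labels $Y_1,\dots,Y_{t-1}$ are functions of $(s_t,Y_t,U_t)$ and of independent fresh randomness. So $a_t$ has the same law given $c_t$, for any $K$.

*Part 2.* If the algorithm redraws, then $z_t(X_t)<\tilde z_t(X_t)$ and $z_t(Y_t)>\tilde z_t(Y_t)$, so $Y_t\ne X_t$. Breaks are thus exactly the redraws, which have probability $\mathrm{TV}(\tilde z_t,z_t)$.

For any calibrated augmentation, $Y_{t+1}$ has law $Z(\cdot|s_{t+1})$ given $s_{t+1}$. Given $(s_t,a_t)$, the variables $r_t+Y_{t+1}$ and $Y_t$ then have laws $\tilde z_t$ and $z_t$. They differ with probability at least $\mathrm{TV}(\tilde z_t,z_t)$.

*Part 3.* If some $z_j(y_j)=0$, then $Y_j\neq y_j$ almost surely and a break occurs. Otherwise (1) shows that all $\tilde z_j(y_j)$ are positive as well. If there is no break at steps $i+1,\dots,t'-1$, then
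$$U_{i+1}=U_{t'}\prod_{j=i+1}^{t'-1}\frac{\tilde z_j(y_j)}{z_j(y_j)},$$
and step $i$ has no break exactly when $U_{i+1}\tilde z_i(y_i)/z_i(y_i)\le1$. So the window has no break exactly when $U_{t'}\le q$. By (5), $U_{t'}$ is uniform given $(s_{t'},Y_{t'})$.

*Part 4.* The tokens of such a context are the true returns of a trajectory with positive target probability. So all $z_j(y_j)$ and $Z(y_{t'}|s_{t'})$ are positive. Absolute continuity gives $d^S_\beta(s_{t'})>0$. The context has augmented probability $d^S_\beta(s_{t'})Z(y_{t'}|s_{t'})\,q>0$. ∎

**Proof of Corollary 4.6.** Both components of the pooled data have conditional action law $\pi^T$. Hence
$$L=\sum_t\mathbb E_{\rm pool}\,\mathrm{KL}\big(\pi^T(\cdot|s_t,Y_t)\,\|\,\hat\pi(\cdot|c_t)\big).$$
A context visited by $\pi_f^T$ is determined by its state $s$ and has deployment probability at most $C_fd^T_\beta(s)$. By Theorem 4.4, its pooled probability is
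$$\frac{N^Sd^S_\beta(s)\,q+N^Td^T_\beta(s)}{N^S+N^T}\,Z(f(s)|s)\ \ge\ \frac{q_fN^S/\gamma_f+N^T}{N^S+N^T}\,\alpha_f\,d^T_\beta(s).$$
By the chain rule, the KL divergence between the target trajectory laws of $\pi_f^T$ and $\hat\pi_f$ is at most
$$\frac{C_f}{\alpha_f}\cdot\frac{N^S+N^T}{q_fN^S/\gamma_f+N^T}\cdot L.$$
Returns lie in $[0,H]$, so Pinsker's inequality gives the claim. ∎

## C Proof of Theorem 5.2

Write $\rho=\rho^T$. Let $Z_n(\cdot|o)$ be the law of the sum of $n$ target rewards from $o$. Its characteristic function is $(\mathsf P_\theta^n\mathbf 1)(o)$.

We use the following standard expansion (Nagaev, 1957; Hennion and Hervé, 2001). There are $\theta_0\in(0,\pi)$, $\omega<1$, and functions $\ell(\theta)$ and $h_\theta(o)$, analytic near $[-\theta_0,\theta_0]$, such that for $|\theta|\le\pi$,
$$e^{-\mathrm in\rho\theta}(\mathsf P^n_\theta\mathbf 1)(o)=e^{n\ell(\theta)}h_\theta(o)\,\mathbf 1\{|\theta|\le\theta_0\}+O(\omega^n). \tag{6}$$
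Here $h_0\equiv1$, $\ \ell(\theta)=-\sigma^2\theta^2/2+O(\theta^3)$, and $\mathrm{Re}\,\ell(\theta)\le-\sigma^2\theta^2/4$. Away from $\pm\theta_0$, the first two derivatives of the error are also uniformly $O(\omega^n)$. For $|\theta|\le\theta_0$ this is analytic perturbation of the simple eigenvalue $1$ of $\mathsf P_0$. For the remaining $\theta$ it follows from the spectral radius condition and compactness.

**Lemma C.1.** *Fix finitely many real numbers $w_k$, integers $u_k$ and observations $o_k$. Put*
$$\mu_n(y)=\sum_kw_kZ_n(y-u_k|o_k),\qquad\eta(\theta)=\sum_kw_ke^{\mathrm i\theta u_k}h_\theta(o_k),\qquad\bar y=\frac{y-n\rho}{\sigma\sqrt n}.$$
*Suppose $\eta(\theta)=b(\mathrm i\theta)^j+O(\theta^{j+1})$, where $b$ may be zero. Then:*

*(a) $(\sigma\sqrt n)^{j+1}\mu_n(y)=(-1)^jb\,\varphi^{(j)}(\bar y)+o(1)$, uniformly in $y\in\mathbb Z$.*

*(b) If $j\ge1$, then $(\sigma\sqrt n)^j\sum_y|\mu_n(y)|\to|b|\int|\varphi^{(j)}|$.*

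*Proof.* By Fourier inversion and (6), with $\theta=u/(\sigma\sqrt n)$,
$$(\sigma\sqrt n)^{j+1}\mu_n(y)=\frac1{2\pi}\int_{|u|\le\theta_0\sigma\sqrt n}e^{-\mathrm iu\bar y}\,\Big[e^{n\ell(\theta)}(\sigma\sqrt n)^j\eta(\theta)\Big]du+o(1).$$
The bracket does not depend on $y$. It tends to $b(\mathrm iu)^je^{-u^2/2}$ and is bounded by $C|u|^je^{-u^2/4}$. Dominated convergence gives (a).

For (b), let $F_n(\theta)=\sum_y\mu_n(y)e^{\mathrm i\theta(y-n\rho)}$. By (6),
$$|F_n'(\theta)|\le Ce^{-n\sigma^2\theta^2/4}\big(n|\theta|^{j+1}+|\theta|^{j-1}\big)+O(\omega^n).$$
Parseval's identity gives
$$\sum_y\bar y^2\mu_n(y)^2=\frac1{2\pi\sigma^2n}\int_{-\pi}^\pi|F_n'|^2=O(n^{-j-1/2}).$$
For $A\ge1$ we have $\sum_{|\bar y|>A}\bar y^{-2}=O(\sqrt n/A)$. By Cauchy–Schwarz, $\sum_{|\bar y|>A}|\mu_n(y)|=O(n^{-j/2}A^{-1/2})$. On $|\bar y|\le A$, part (a) turns the rescaled sum into a Riemann sum for $|b|\int_{-A}^A|\varphi^{(j)}|$. Letting $A\to\infty$ proves (b). ∎

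**Proof of Theorem 5.2.** At step $t=H-n$, with observation $o$ and action $a$, the difference $\tilde z_t-z_t$ is
$$\mu_n(y)=\sum_{o'}(P^S-P^T)(o'|o,a)\,Z_n\big(y-r(o,a,o')\,\big|\,o'\big).$$
The weights sum to zero, so $\eta(\theta)=b_1\mathrm i\theta+b_2(\mathrm i\theta)^2+O(\theta^3)$. Differentiating (6) at zero shows that the mean of $Z_n(\cdot|o)$, minus $n\rho$, converges to a limit $v(o)$. It also gives
$$\sum_y(y-n\rho)\mu_n(y)\to b_1,\qquad\sum_y(y-n\rho)^2\mu_n(y)\to2b_2 .$$
Hence $\delta_1$ and $\delta_2$ exist, $\delta_1=b_1$, and $\delta_2=2b_2$ when $b_1=0$.

Put $T_n(o,a)=\frac12\sum_y|\mu_n(y)|\le1$. The source law of $(o_t,a_t)$ converges geometrically to the stationary law, which has full support. So (3) gives
$$B_H=\sum_{n<H}\langle T_n\rangle+O(1).$$
We have $\int|\varphi'|=2/\sqrt{2\pi}$ and $\int|\varphi''|=4/\sqrt{2\pi e}$. In the three cases of the theorem, Lemma C.1(b) with $j=1,2,3$ respectively yields
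$$T_n=\frac{|\delta_1|+o(1)}{\sigma\sqrt{2\pi n}},\qquad T_n=\frac{|\delta_2|+o(1)}{\sigma^2n\sqrt{2\pi e}},\qquad T_n=O(n^{-3/2}).$$
Summing over $n$ gives the asymptotics.

Finally, $\delta_1(o,a)=\sum_{o'}(P^S-P^T)(o'|o,a)\,(r+v(o'))$, and one target step gives $\mathbb E^T_\beta[r+v(o')\,|\,o]=\rho^T+v(o)$. Averaging over the stationary source law,
$$\langle\delta_1\rangle=(\rho^S+\langle v\rangle)-(\rho^T+\langle v\rangle)=\rho^S-\rho^T. \qquad ∎$$

## D Proof of Theorem 5.3

It suffices to treat finite $\nu$. If $|\nu|=\infty$, apply the upper bound to the last $\lfloor A\sqrt n\rfloor$ steps of the window and let $A\to\infty$.

Put $t'=t+m$ and $n_i=H-i+1$. For a label $y_i$ at a step $i\in[t,t']$, write $\bar y_i=(y_i-n_i\rho)/(\sigma\sqrt n)$. Since $n_i/n\to1$ uniformly, Lemma C.1(a) with $j=0$ gives
$$\sigma\sqrt n\,Z(y_i|s_i)=\varphi(\bar y_i)+o(1),\quad\text{uniformly in }i,\ s_i,\ y_i. \tag{7}$$

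Let $S_i=\sum_{j=t}^{i-1}(r_j-\rho)/(\sigma\sqrt n)$. The Poisson equation of the source chain provides a function $v^S$ such that the variables $r_j-\rho^S+v^S(o_{j+1})-v^S(o_j)$ are bounded martingale differences. Doob's inequality and $m=o(n)$ give
$$\max_{t\le i\le t'}\Big|S_i-\frac{(i-t)(\rho^S-\rho^T)}{\sigma\sqrt n}\Big|\to0\quad\text{in probability}. \tag{8}$$

**Upper bound.** By calibration and (7), both $\bar Y_t$ and $\bar Y_{t'}$ converge in law to a standard normal. On $E$ we have $\bar Y_t-\bar Y_{t'}=S_{t'}$. Take $\nu\ge0$, the other case being symmetric. For every $\epsilon>0$,
$$\mathbb P(E)\le\mathbb P(\bar Y_{t'}\le-\nu/2)+\mathbb P(\bar Y_t\ge\nu/2-\epsilon)+\mathbb P(|S_{t'}-\nu|>\epsilon).$$
The last term vanishes by (8). Letting $\epsilon\to0$ after the limit gives $2\Phi(-\nu/2)$.

**Lower bound.** For $y\in\mathbb Z$, put $y_t=y$ and $y_{j+1}=y_j-r_j$, so that $\bar y_i=\bar y_t-S_i$. For each trajectory, $y\mapsto y_{t'}$ is a bijection of $\mathbb Z$. Theorem 4.4 therefore gives
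$$\mathbb P(E)=\sum_{y\in\mathbb Z}\mathbb E^S_\beta\big[Z(y_{t'}|s_{t'})\,q\big]. \tag{9}$$
Fix $A$ and keep only the terms with $|\bar y_t|\le A$. All estimates below are uniform over these $y$. Let $\tau$ be the first $i\in[t,t']$ with $|S_i|>|\nu|+1$, and let $\tau=\infty$ if there is none. By (8), $\mathbb P(\tau=\infty)\to1$. For $t\le j<t'$, define $\Lambda_j=1$ if $j\ge\tau$, and otherwise
$$\Lambda_j=\frac{z_j(y_j)}{Z(y_j|s_j)}\cdot\frac{Z(y_{j+1}|s_{j+1})}{\tilde z_j(y_j)} .$$

For $j<\tau$ we have $|\bar y_j|\le A+|\nu|+1$. Each of the four quantities in $\Lambda_j$ is a convex combination of the numbers $Z_{n_{j+1}}(y_j-u|o)$, where $u$ ranges over the finitely many reward values and $o$ over the observations. For large $n$, these numbers are at least $c_A/\sqrt n$ for some $c_A>0$, by the order-zero case of Lemma C.1(a). Any two of them differ by $O(1/n)$, by the order-one case applied to their difference. Hence $|\Lambda_j-1|\le C_A/\sqrt n$.

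Averaging first over $s_{j+1}$ using (1), and then over $a_j$, gives $\mathbb E^S_\beta[\Lambda_j|s_j]=1$. So $R_i=\prod_{j=t}^{i-1}\Lambda_j$ is a martingale with mean one, and
$$\mathbb E(R_{t'}-1)^2\le(1+C_A^2/n)^m-1\to0 .$$
By Doob's inequality, $\max_i|R_i-1|\to0$ in probability.

On $\{\tau=\infty\}$, the ratios $Z(y_{j+1}|s_{j+1})/Z(y_j|s_j)$ telescope, so (4) becomes
$$Z(y_{t'}|s_{t'})\,q=\min_{t\le i\le t'}Z(y_i|s_i)\,\frac{R_{t'}}{R_i}.$$
By (7), (8) and the unimodality of $\varphi$,
$$\sigma\sqrt n\,Z(y_{t'}|s_{t'})\,q=\min_i\varphi(\bar y_t-S_i)+o_{\mathbb P}(1)=\min\{\varphi(\bar y_t),\varphi(\bar y_t-\nu)\}+o_{\mathbb P}(1).$$
The left side is nonnegative, so its expectation is at least the last minimum minus $o(1)$. Summing in (9) gives
$$\liminf\mathbb P(E)\ge\int_{-A}^A\min\{\varphi(x),\varphi(x-\nu)\}\,dx .$$
As $A\to\infty$, the integral tends to $2\Phi(-|\nu|/2)$. ∎

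## E Proof of Proposition 5.5

Let $\beta$ draw $a_t\in\{0,1,2\}$ from $\mathrm{Bin}(2,\frac12)$. Let $o_{t+1}$ be an independent Bernoulli variable with mean $\frac12$ in the target and $\frac14$ in the source, and let $r_t=a_t+o_{t+1}$. The matrix $\mathsf P_\theta$ has identical rows and spectral radius $|(1+e^{\mathrm i\theta})/2|^3$, and $\sigma^2=3/4$. So Assumption 5.1 holds.

In the target, $g_t$ is a sum of $N=3(H-t+1)$ fair bits, and $a_t$ is the sum of the first two. Hence $\pi^T(\cdot|s_t,y)$ has mean $2y/N$ and gives action $2$ the probability $y(y-1)/(N(N-1))$. For a $1$-exact augmentation, averaging these expressions over $Y_t$ must give $\mathbb E\,a_t=1$ and $\mathbb P(a_t=2)=\frac14$. Therefore
$$\mathbb E\,Y_t=N/2,\qquad\mathrm{Var}\,Y_t=N/4 .$$

Let $D=Y_t-Y_{t+m}-\sum_{j=t}^{t+m-1}r_j$. Its mean is $3m/2-5m/4=m/4$. Its standard deviation is at most $2\sqrt{3H/4}+\sqrt{11m/16}\le3\sqrt H$. Since $D=0$ on $E$, Chebyshev's inequality gives $\mathbb P(E)\le144H/m^2$.

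For $m=\lceil17\sqrt H\rceil$ this bound is below $\frac12$. Each of $\lfloor(H-1)/m\rfloor$ disjoint blocks of $m$ steps thus contains a break with probability at least $\frac12$. The expected number of breaks is $\Omega(\sqrt H)$. ∎
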